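# Stochastic finite-difference schemes for quasiconvex optimization: a short proof of the convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khachatryan showed that a batch two-point scheme with noisy function values minimizes a maximum of smooth quasiconvex functions with nonvanishing gradients at the rate $O(1/\sqrt T)$. We give a short, self-contained proof of this theorem. Near a point that is not almost optimal, the objective increases along every chord directed away from the minimizer. One reflection of the sphere turns this fact into a descent inequality for the two-point estimator. The proof needs no smoothed function, Stokes formula, bias estimate or subdifferential. It also shows that Lipschitz continuity of the gradients is unnecessary, and that the differences may be taken either of an active component or of the nonsmooth maximum itself.

**Keywords:** quasiconvex function, finite-difference scheme, reflection, convergence rate

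**Mathematics Subject Classification:** 90C26, 90C56, 90C15.

## Introduction. The batch two-point scheme

Convergence rates in quasiconvex minimization go back to Nesterov's analysis of normalized gradient descent [1], which was extended to a stochastic setting in [2]. Randomized finite differences for nonsmooth functions are studied in [3], and the symmetric two-point estimator for convex functions in [4]. Khachatryan [5, Theorem 2.1] obtained the rate $O(1/\sqrt T)$ for a batch version of this estimator when the objective is a maximum of smooth quasiconvex functions. Our purpose is to simplify the proof of that theorem.

We use the following notation:

- $(x,y)$ and $\|x\|$ are the Euclidean scalar product and norm in $\mathbb R^n$;
- $B_\alpha(x)$ is the closed ball with center $x$ and radius $\alpha$;
- $\Pi_M$ is the Euclidean projection onto $M$;
- $f'(x)$ is the gradient of $f$ at $x$.

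Let $M\subset\mathbb R^n$ be a nonempty convex compact set of diameter $D$, and let $U=M+B_R(0)$ with $R\ge1$. The problem is

$$f(x)=\max_{1\le i\le r}f_i(x)\to\min,\qquad x\in M. \tag{0.1}$$

**Definition 0.1.** A function $\varphi$ on a convex set is *quasiconvex* if $\varphi\le\max\{\varphi(y),\varphi(z)\}$ on every segment $[y,z]$ in that set.

We assume that for each $i$:

- i) $f_i$ is quasiconvex and continuously differentiable on $U$;
- ii) $f_i'(x)\ne0$ for all $x\in M$.

These are the hypotheses of [5, Theorem 2.1] without the Lipschitz condition on $f_i'$. Fix a solution $x^*$ of (0.1) and put $f^*=f(x^*)$. A component $f_j$ is *active* at $x$ if $f_j(x)=f(x)$. For a function $h$ and a unit vector $u$, set

$$H_h(x,\alpha,u)=\frac n{2\alpha}\bigl(h(x+\alpha u)-h(x-\alpha u)\bigr)u .$$

The scheme starts at $x^1\in M$, and iteration $k$ has three steps.

- a) Take as $h_k$ either $f$ or a component active at $x^k$. Then draw $u_{k,1},\dots,u_{k,m_k}$ uniformly from the unit sphere, independently of each other and of the past.
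- b) Observe the values $h_k(x^k\pm\alpha_ku_{k,l})$ with additive errors $\xi^\pm_{k,l}$. Given the past and the directions, these $2m_k$ errors are independent, with mean zero and variance at most $\sigma^2$. The average of the noisy two-point estimators is

$$g^k=\frac1{m_k}\sum_{l=1}^{m_k}H_{h_k}(x^k,\alpha_k,u_{k,l})+\frac n{2\alpha_km_k}\sum_{l=1}^{m_k}(\xi^+_{k,l}-\xi^-_{k,l})\,u_{k,l}. \tag{0.2}$$

- c) Put $x^{k+1}=\Pi_M(x^k-\rho_kg^k)$.

We allow both choices in a) because the statement of [5, Theorem 2.1] refers to differences of $f$, whereas its proof treats differences of an active component.

The proof in [5], the only one known to us, reaches a descent inequality in three stages. It identifies the mean of $g^k$ with the gradient of a ball average of $h_k$, by a quoted consequence of the Stokes formula. It then compares this gradient with $h_k'(x^k)$, using the Lipschitz condition on $h_k'$. Finally, it applies an inequality for Clarke subgradients of quasiconvex functions. The later paper [6, Section 4] also relies on smoothing and Lipschitz gradients. The bias of such estimators can alternatively be bounded by Taylor expansion, as in [7], but this too requires quantitative smoothness. For $h_k=f$ no uniform $O(\alpha)$ bias bound holds: if $f(x)=\max\{x,-x\}$, then $H_f(\alpha/2,\alpha,\pm1)=1/2$, while $f'(\alpha/2)=1$.

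We do not compare the estimator with a gradient at all. Only its component along $x^k-x^*$ matters, and a reflection expresses the mean of that component through increments of $h_k$ in this one direction. The mean value theorem bounds these increments from below (Section 1). A single telescoping sum then gives the rate (Section 2). Section 3, which is not needed for the main theorem, shows that the same proof gives a rate in [5, Theorem 2.2].

Several ingredients are borrowed. The test point displaced along a normalized gradient in Lemma 1.1 is the device of [1, 2], also used in [5]. The reflection in Proposition 1.1 appears in comparison-based optimization, where it serves to compute $\mathbb E[\operatorname{sign}((a,u))\,u]$ for a fixed vector $a$; see [8] and [9, Lemma 3.2]. Following the iterates only until one is nearly optimal [2], and summing over the second half of the run [10], are standard. What we add is the pairing of the reflection with monotonicity along chords, which replaces both the smoothing and the bias analysis.

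## 1 A descent inequality for quasiconvex functions

Choose $L>0$ so large that all $f_i$, and hence $f$, are $L$-Lipschitz on $U$, and that $f-f^*\le LR$ on $M$. If $R\ge D$, the second requirement follows from the first. By ii), continuity and compactness, there are $\gamma>0$ and $\delta\in(0,1)$ such that

$$\|f_i'(y)\|\ge\gamma\qquad\text{for all } i \text{ and all } y\in M+B_\delta(0). \tag{1.1}$$

In this section we fix $x\in M$ and $\alpha\in(0,\delta]$ such that

$$s:=\frac{f(x)-f^*}{L}-4\alpha\ge0 .$$

Put $w=x-x^*$, which is nonzero. Let $h$ be either $f$ or a component active at $x$.

**Lemma 1.1.** *If $p,q\in B_\alpha(x)$ and $p-q=tw$ with $t\ge0$, then $h(p)-h(q)\ge\gamma st$.*

P r o o f. Take a component $f_i\le h$ with $f_i(q)=h(q)$. By the mean value theorem, there is $y\in[q,p]$ such that

$$h(p)-h(q)\ge f_i(p)-f_i(q)=t\,(a,w),\qquad a=f_i'(y).$$

The point $z=y-w+sa/\|a\|$ satisfies $\|z-x^*\|\le\|y-x\|+s\le\alpha+s\le R$. Hence $z\in U$, and

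$$f_i(z)\le f^*+L(\alpha+s)=h(x)-3L\alpha\le h(q)-2L\alpha=f_i(q)-2L\alpha\le f_i(y).$$

By quasiconvexity, $f_i\le f_i(y)$ on $[y,z]$. Differentiating at $y$ gives $0\ge(a,z-y)=s\|a\|-(a,w)$. Thus $(a,w)\ge\gamma s$ by (1.1). $\square$

**Proposition 1.1.** *If $u$ is uniformly distributed on the unit sphere, then*

$$\mathbb E\bigl[(H_h(x,\alpha,u),\,w)\bigr]\ge\gamma s .$$

P r o o f. Let $e=w/\|w\|$ and $\bar u=u-2(u,e)e$. The orthogonal map $u\mapsto-\bar u$ preserves both the law of $u$ and the number $(u,w)$. Applying it to the term containing $h(x-\alpha u)$, we get

$$\mathbb E\bigl[(H_h(x,\alpha,u),w)\bigr]=\mathbb E\Bigl[\frac n{2\alpha}\bigl(h(x+\alpha u)-h(x+\alpha\bar u)\bigr)(u,w)\Bigr].$$

The two arguments of $h$ now differ by $tw$, where $t=2\alpha(u,e)/\|w\|$. By Lemma 1.1, with the two points interchanged if $t<0$, the expression under the last expectation is at least $\gamma s\,n(u,e)^2$. Finally, $\mathbb E[(u,e)^2]=1/n$ by symmetry. $\square$

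## 2 The rate of convergence

**Theorem 2.1.** *Let* i) *and* ii) *hold, and run the scheme* a)–c) *with $\rho_k=\alpha_k=k^{-1/2}$ and $m_k=k$. Then*

$$\mathbb E\Bigl[\min_{1\le k\le T}f(x^k)\Bigr]-f^*=O\Bigl(\frac1{\sqrt T}\Bigr).$$

*More precisely, put $G^2=n^2(L^2+\sigma^2/2)$ and $A=4L+LG^2/(2\gamma)$. For all $T\ge2/\delta^2$,*

$$\mathbb E\Bigl[\min_{1\le k\le T}f(x^k)\Bigr]-f^*\le\Bigl(\sqrt2\,A+\frac{LD^2}{\gamma}\Bigr)\frac1{\sqrt T}. \tag{2.1}$$

P r o o f. Let $\mathbb E_k$ denote expectation given everything that precedes the drawing of the directions at iteration $k$. The first term of (0.2) has norm at most $nL$. Given also the directions, the second term has mean zero and second moment at most $n^2\sigma^2/(2\alpha_k^2m_k)=n^2\sigma^2/2$. So the noise does not affect $\mathbb E_k[g^k]$, and $\mathbb E_k[\|g^k\|^2]\le G^2$.

Write

$$\Delta_k=f(x^k)-f^*,\qquad F_k=\min_{l\le k}\Delta_l,\qquad d_k=\|x^k-x^*\|^2,\qquad \varepsilon=A\sqrt{2/T}.$$

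Let $T/2<k\le T$, so that $1/\sqrt T\le\rho_k=\alpha_k\le\sqrt{2/T}\le\delta$. On the event $\{\Delta_k>\varepsilon\}$ we have $\Delta_k\ge4L\alpha_k$, and Proposition 1.1 applies at $x^k$. Since $\Pi_M$ is nonexpansive, on this event

$$\begin{aligned}
\mathbb E_k[d_{k+1}]&\le d_k-2\rho_k\,\mathbb E_k[(g^k,x^k-x^*)]+\rho_k^2G^2\\
&\le d_k-\frac{2\gamma\rho_k}{L}(\Delta_k-A\rho_k)\le d_k-\frac{2\gamma}{L\sqrt T}(\Delta_k-\varepsilon).
\end{aligned} \tag{2.2}$$

Let $\chi_k$ be the indicator of $\{F_k>\varepsilon\}$. It is determined by $x^1,\dots,x^k$, and $\chi_{k+1}\le\chi_k$. Moreover, $\chi_k(\Delta_k-\varepsilon)\ge F_T-\varepsilon$, because $F_T\le\Delta_k$ always and $F_T\le\varepsilon$ when $\chi_k=0$. Multiplying (2.2) by $\chi_k$ and taking expectations therefore gives

$$\frac{2\gamma}{L\sqrt T}\bigl(\mathbb E[F_T]-\varepsilon\bigr)\le\mathbb E[\chi_kd_k]-\mathbb E[\chi_{k+1}d_{k+1}].$$

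There are at least $T/2$ indices $k$ in $(T/2,T]$, and the right-hand sides sum to at most $D^2$. Hence $\mathbb E[F_T]\le\varepsilon+LD^2/(\gamma\sqrt T)$, which is (2.1). $\square$

R e m a r k 2.1. For $T<2/\delta^2$ we trivially have $F_T\le LD\le\sqrt2\,LD/(\delta\sqrt T)$. If the gradients are $L_2$-Lipschitz, as in [5], one may take

$$\gamma=\tfrac12\min_i\min_{x\in M}\|f_i'(x)\|,\qquad \delta=\min\{1/2,\ \gamma/L_2\}.$$

The bound is then explicit, for every $T\ge1$, in the parameters used in [5].

## 3 The case of a regular quasiconvex function

For a regular quasiconvex objective, [5, Theorem 2.2] asserts almost sure convergence without a rate. Our argument covers this case as well. Let $\partial f$ be the Clarke subdifferential of a locally Lipschitz function on an open set. We use three standard facts (see [11, Sections 2.1 and 2.3]):

1) The map $\partial f$ is locally bounded and has a closed graph.

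2) (Lebourg's mean value theorem.) If $[q,p]$ lies in the domain, then $f(p)-f(q)=(a,p-q)$ for some $y\in[q,p]$ and $a\in\partial f(y)$.

3) If $f$ is regular at $y$, then the one-sided directional derivative $f'(y;v)$ exists, and $(a,v)\le f'(y;v)$ for all $a\in\partial f(y)$ and $v\in\mathbb R^n$.

**Theorem 3.1.** *Let $f$ be quasiconvex and Lipschitz on $U=M+B_1(0)$ and regular in its interior, and let $0\notin\partial f(x)$ for all $x\in M$. Run the scheme with $h_k=f$ and the parameters of Theorem 2.1. Then $\mathbb E[\min_{k\le T}f(x^k)]-f^*=O(1/\sqrt T)$, and $\min_{k\le T}f(x^k)\to f^*$ almost surely.*

P r o o f. Choose $L$ as in Section 1. By 1) and compactness, there are $\gamma>0$ and $\delta\in(0,1)$ such that $\|a\|\ge\gamma$ whenever $a\in\partial f(y)$ and $y\in M+B_\delta(0)$.

In the proof of Lemma 1.1, replace $f_i$ by $f$ and take $y$ and $a$ from 2). As before, $f\le f(y)$ on $[y,z]$, so 3) gives $(a,z-y)\le f'(y;z-y)\le0$. Thus the lemma remains true. The proofs of Proposition 1.1 and Theorem 2.1 use no derivatives, so (2.1) follows.

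The sequence $F_T$ is nonnegative and nonincreasing, and its mean tends to zero. Hence it tends to zero almost surely. $\square$
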